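# Learning from Competitors in Linear-Quadratic Stochastic Games: Sharp Local Regret Constants and a $\sqrt T$ Incentive Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ergodic linear-quadratic game in which $N$ players share an unknown drift matrix, observe all states, and hide their controls. Each player can learn from the others' trajectories, and can also distort what they learn from hers. We assume positive definite costs, a smooth family of stabilizing affine feedback equilibria, linearly independent externalities, and a smooth positive prior on a sufficiently small cube. Among horizon-free profiles with bounded moments in which deviations gain $o(\sqrt T)$ up to time $T$, the least Bayesian regret is $(\kappa+o(1))\log T$, where $\kappa$ is an explicit incentive-constrained Cramér–Rao bound. We attain it with an algorithm under which the gain from any deviation is bounded uniformly in $T$, even for a player who knows the drift. The threshold $\sqrt T$ is sharp: multiplying it by any factor that increases to infinity permits the constant of fully pooled data. In a scalar example, pooling divides the regret by $N$, while below the threshold the other $N-1$ trajectories do not improve the constant at all.

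## 1. Introduction

We consider $N$ players who control linear diffusions with a common unknown drift matrix and who are coupled through quadratic costs. The game is closed-loop: everyone sees every state, but controls are private. The players therefore have $N$ sources of information on one parameter, and each source is controlled by someone with a stake in what the others believe. We ask how much of this information can be used in equilibrium.

When the drift is known and each player sees only her own state, the ergodic game was solved by Bardi and Priuli [2014]. Cohen, He and Wang [2026] made the drift unknown. They give a Thompson sampling algorithm with regret $O(\sqrt{T\log T})$, independent of $N$, whose profile is a Nash equilibrium for the ergodic cost. They name the closed-loop game as the next problem. We treat it for a common drift, allowing heterogeneous costs and volatilities.

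The ergodic criterion ignores every gain of order $o(T)$, which is far larger than the cost of learning. We therefore measure the *exploitability* of a profile, the most that one player can save up to time $T$ by deviating. Strategies do not depend on $T$. Regret measures, as in Cohen, He and Wang [2026], the loss caused by a player's own control errors.

Our results hold under Assumptions 2.1 and 3.1. The lower bound concerns profiles with bounded moments, and the two constructions require the parameter cube to be small. We identify two explicit constants $\kappa_{\rm pool}\le\kappa_{\rm eq}$, which differ unless no player cares, to first order, what her opponents believe.

- If exploitability is $o(\sqrt T)$, the regret constant, averaged over the prior, is at least that of $\kappa_{\rm eq}$ (Theorem 3.1).
- The constant $\kappa_{\rm eq}$ is attained with exploitability $O(1)$. Each player's total cost then stays within $O(1)$ of its full-information value (Theorem 3.2).
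- The constant $\kappa_{\rm pool}$, which is optimal when incentives are ignored, is attained with exploitability $O(\varphi(T)\sqrt T)$ for any $\varphi\uparrow\infty$ (Theorem 3.3).

The gap between the constants can be a factor of $N$. In the example of Section 4.1, regret per player does not vanish as $N$ grows in any stable profile below the threshold, although every player sees all $N$ trajectories.

The logarithmic order is familiar for a single controller with known input matrix; see Lai [1986], Cassel, Cohen and Koren [2020], and Jedra and Proutiere [2021]. The statistical half of our lower bound is the van Trees argument [Gill and Levit, 1995], used in adaptive control by Ziemann and Sandberg [2025]. The strategic half converts approximate equilibrium into a second linear constraint on the players' estimates.

Several ideas come from game theory. Requiring learning algorithms to be in equilibrium is due to Brafman and Tennenholtz [2004]. The profitable deviation is signal jamming, as in Holmström [1999] and Bonatti, Cisternas and Toikka [2017]. Listening to an agent only in directions to which she is indifferent is the principle of multidimensional cheap talk [Battaglini, 2002; Chakraborty and Harbaugh, 2010]. Paying a player through future play, under a rank condition, follows Fudenberg, Levine and Maskin [1994] and Sannikov [2007]. Here the amount owed depends on the unknown drift, and must be estimated to within $O(1)$ from a history of length $T$.

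Among recent works, Chu, Gao and Zhang [2026] prove convergence to a feedback equilibrium for least-squares learners who ignore their opponents. Güçlü, Bose and Başar [2026] find minimax rates for a committed leader who learns the private type of a follower with a manipulation budget. Chen, Zhu and Kandasamy [2023] and Dorner et al. [2023] design mediated mechanisms for collaborative estimation. Our game has no mediator, commitment or money. We know of no earlier determination of the optimal regret constant under an equilibrium constraint in a stochastic differential game.

Section 2 describes the game with full information. Section 3 introduces learning, the algorithm and the main results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendix.

## 2. The ergodic $N$-player game with full information

Let $N\ge2$ and $p=d^2$. We identify $A\in\mathbb R^{d\times d}$ with the vector $\theta\in\mathbb R^p$ of its stacked rows, so that $Ay=\Phi(y)\theta$ with $\Phi(y)=I_d\otimes y^\top$. The state $X=(X^1,\dots,X^N)$ starts at a fixed $x_0\in\mathbb R^{Nd}$ and follows
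$$dX^i_t=\big(\Phi(X^i_t)\theta-\alpha^i_t\big)dt+\sigma^i dW^i_t,\qquad i=1,\dots,N,\tag{2.1}$$
where the $W^i$ are independent $d$-dimensional Brownian motions. Write $\Sigma_i=\sigma^i(\sigma^i)^\top$ and $|a|_R^2=a^\top Ra$. The costs are
$$F^i(x,a)=(x-\bar x_i)^\top\mathcal Q^i(x-\bar x_i)+\tfrac12|a|^2_{R^i},\qquad J^i_T(\alpha;\theta)=\mathbb E_\theta\int_0^TF^i(X_t,\alpha^i_t)\,dt,$$
and the ergodic cost is $\liminf_T J^i_T/T$.

**Definition 2.1.** A *strategy* is a progressively measurable functional of the path of $X$ and of a randomization device independent of $(\theta,W)$. A profile is *admissible at $\theta$* if (2.1) has a weak solution with $\mathbb E_\theta\int_0^T|\alpha_t|^2dt<\infty$ for all $T$.

The law of such a solution is unique and is given by Girsanov's formula [Liptser and Shiryaev, 2001, Ch. 7]. We write $[\alpha^{-k};\tilde\alpha]$ for the profile in which player $k$ switches to $\tilde\alpha$.

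Feedback equilibria are described by the Nash system
$$\lambda^i=\sum_j\Big[\tfrac12\operatorname{tr}(\Sigma_jD^2_{jj}v^i)+(Ax^j-\bar a^j)\cdot\nabla_jv^i\Big]+F^i(x,\bar a^i),\qquad \bar a^i=(R^i)^{-1}\nabla_iv^i.\tag{2.2}$$
The *externality* of player $j$ on player $k$ is $g^{kj}=\nabla_jv^k$ for $j\ne k$. We set $g^{kk}=0$.

**Assumption 2.1.** There is an open set $\mathcal O\subset\mathbb R^p$ such that:

- **(A1)** Each $\sigma^i$ is invertible, and $R^i,\mathcal Q^i$ are symmetric positive definite.
- **(A2)** For $\theta\in\mathcal O$, (2.2) has a solution with quadratic $v^i$ that depends smoothly on $\theta$. The linear part $\mathcal A$ of the drift $(Ax^j-\bar a^j(x))_j$ is Hurwitz.
- **(A3)** For $\theta\in\mathcal O$, the $N$ affine maps $(g^{k1},\dots,g^{kN})$, $k=1,\dots,N$, are linearly independent.

**Remark 2.1.** Condition (A3) says that the players can change any one player's cost, to first order, without changing the others' costs. Section 4 verifies Assumption 2.1 on an open set of games.

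For any profile, define the control errors and their effect on player $k$ by
$$u^j_t=\alpha^j_t-\bar a^j(X_t;\theta),\qquad e^k_t=\sum_jg^{kj}(X_t;\theta)\cdot u^j_t .$$

**Proposition 2.1.** *Under Assumption 2.1, every profile admissible at $\theta\in\mathcal O$ satisfies*
$$J^k_T=T\lambda^k+v^k(x_0)-\mathbb E_\theta v^k(X_T)+\mathcal G^k_T,\qquad \mathcal G^k_T:=\mathbb E_\theta\int_0^T\Big(\tfrac12|u^k_t|^2_{R^k}-e^k_t\Big)dt.\tag{2.3}$$
*Moreover $J^k_T\ge T\lambda^k+\inf_{s\le T}\mathcal G^k_s-C$, with $C$ locally uniform in $\theta$.*

In particular, when $\theta$ is known, $\bar a$ is a Nash equilibrium for the ergodic cost, and deviations gain $O(1)$ on every horizon.

## 3. Learning for the $N$-player game

From now on $\theta$ is unknown, and all other data are commonly known.

**Assumption 3.1** (Prior distribution). The prior $\nu$ has a positive $C^1$ density on $\Theta=\{|\theta-\theta_0|_\infty\le r\}$, and $\Theta'=\{|\theta-\theta_0|_\infty\le2r\}$ is contained in $\mathcal O$.

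This includes truncated Gaussian priors.

**Definition 3.1.** A profile $\alpha$, depending on neither $\theta$ nor $T$, is *stable* if it is admissible on $\Theta$ and all moments of $X_t$ and $\alpha_t$ are bounded uniformly in $t\ge0$ and $\theta\in\Theta$. Its *regret* and *Bayesian exploitability* are
$$\mathcal R^j_T(\theta)=\tfrac12\,\mathbb E_\theta\int_0^T|u^j_t|^2_{R^j}dt,\qquad \mathcal E^k_T=\sup_{\tilde\alpha}\int\big(J^k_T(\alpha;\theta)-J^k_T([\alpha^{-k};\tilde\alpha];\theta)\big)\,\nu(d\theta),$$
where the supremum is over deviations admissible on $\Theta$. Its *ex post exploitability* is the supremum of the integrand over $\theta\in\Theta$ and over deviations admissible at $\theta$.

Ex post exploitability lets the deviator know $\theta$, and is at least $\mathcal E^k_T$. Our lower bound uses the Bayesian notion and our constructions use the ex post notion.

**Remark 3.1.** Cohen, He and Wang [2026] define regret as a player's excess cost against opponents who are already in equilibrium. Completing the square turns this into the integral in Definition 3.1, up to a boundary term. By (2.3), the excess cost against the actual opponents also contains the externality $e^k$.

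We now define the constants. Let $\langle f\rangle$ be the mean of $f$ under the stationary Gaussian law of the equilibrium at $\theta$. Put
$$G^j=\partial_\theta\bar a^j,\qquad \mathcal I^k=\big\langle\Phi(x^k)^\top\Sigma_k^{-1}\Phi(x^k)\big\rangle,\qquad \mathcal I=\sum_k\mathcal I^k,\qquad \gamma^k=\sum_j\big\langle (G^j)^\top g^{kj}\big\rangle .$$
Here $\mathcal I^k\succ0$ is the Fisher information per unit time in the trajectory of player $k$. The vector $\gamma^k$ is her marginal gain from shifting her opponents' belief.

A system of *weights* is a family of affine maps $M^{jk}:\mathbb R^{Nd}\to\mathbb R^{d\times p}$. The weight $M^{jk}$ describes how player $j$ responds to the estimate built from the trajectory of player $k$. Set
$$\kappa^j(M)=\tfrac12\sum_k\big\langle\operatorname{tr}\big(R^jM^{jk}(\mathcal I^k)^{-1}(M^{jk})^\top\big)\big\rangle,\qquad \gamma^{kl}=\sum_j\big\langle(M^{jl})^\top g^{kj}\big\rangle.\tag{3.1}$$
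The weights are *unbiased* if $\sum_kM^{jk}=G^j$ for all $j$. They are *neutral* if $\gamma^{kk}=0$ for all $k$, so that no player gains to first order by shifting the estimate built from her own trajectory.

Fix $w\in(0,\infty)^N$. Let $\kappa_{\rm solo}$ and $\kappa_{\rm pool}$ be the values of $\sum_jw_j\kappa^j(M)$ at $M^{jk}=\delta_{jk}G^j$ and at $M^{jk}=G^j\mathcal I^{-1}\mathcal I^k$, respectively. Define
$$K_{kl}=\sum_j\big\langle (g^{kj})^\top(w_jR^j)^{-1}g^{lj}\big\rangle,\quad \mathcal H_{kl}=K_{kl}\big(\delta_{kl}\mathcal I^k-\mathcal I^k\mathcal I^{-1}\mathcal I^l\big),\quad \eta^k=\mathcal I^k\mathcal I^{-1}\gamma^k.\tag{3.2}$$

**Proposition 3.1.** *Under Assumption 2.1, the block matrix $\mathcal H$ is positive definite. The minimum of $\sum_jw_j\kappa^j(M)$ over unbiased neutral weights is*
$$\kappa_{\rm eq}=\kappa_{\rm pool}+\tfrac12\,\eta^\top\mathcal H^{-1}\eta .\tag{3.3}$$
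*With $\mu=\mathcal H^{-1}\eta$, it is attained at*
$$M^{jk}=(w_jR^j)^{-1}\big(\Lambda^j-g^{kj}(\mu^k)^\top\big)\mathcal I^k,\qquad \Lambda^j=\Big(w_jR^jG^j+\sum_lg^{lj}(\mu^l)^\top\mathcal I^l\Big)\mathcal I^{-1}.\tag{3.4}$$
*Thus $\kappa_{\rm pool}\le\kappa_{\rm eq}\le\kappa_{\rm solo}$, and the first inequality is strict unless every $\gamma^k$ vanishes.*

### 3.1. The learning algorithm

Fix unbiased weights $M$ that depend smoothly on the parameter. By (A3), $K$ is invertible. The affine maps $\psi^{jl}=\sum_k(w_jR^j)^{-1}g^{kj}(K^{-1})_{kl}$ satisfy
$$\sum_j\langle g^{kj}\cdot\psi^{jl}\rangle=\delta_{kl}.$$
So when every player $j$ moves her control in the direction $\psi^{jl}$, only player $l$ benefits to first order. This is how the algorithm makes payments.

Episode $n$ is $[t_n,t_{n+1})$, where $t_n=n^4$. Its length is $\ell_n$, and $n(t)$ is the episode containing $t$. Player indices are taken modulo $N$. Every quantity below, including the prescribed controls $\hat\alpha^l$, is a function of the public path.

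**Episode $n=0$.** All estimates and centers equal $\theta_0$, and the quantities $z,\chi,\pi$ below are zero.

**Episodes $n\ge1$.**

- *Estimates.* Let
$$V^l_t=\int_0^t\Phi(X^l_s)^\top\Sigma_l^{-1}\Phi(X^l_s)\,ds,\qquad S^l_t(\vartheta)=\int_0^t\Phi(X^l_s)^\top\Sigma_l^{-1}\big(dX^l_s+\hat\alpha^l_s\,ds-\Phi(X^l_s)\vartheta\,ds\big).$$
The estimate $\hat\theta^l_n$ is the projection of $(V^l_{t_n})^{-1}S^l_{t_n}(0)$ onto $\Theta'$.

- *Censoring.* The center $c^i_n$ of player $i$ is the coordinatewise median of $\hat\theta^1_n,\dots,\hat\theta^N_n$ if $N\ge3$, and is $\hat\theta^i_n$ if $N=2$. With $\rho_n=n^{-15/8}$, put $z^l_n(c)=(\hat\theta^l_n-c)\mathbf 1\{|\hat\theta^l_n-c|\le\rho_n\}$.

- *Control.* Player $i$ uses $\hat\alpha^i_t=a^i_n(X_t;c^i_n)$, where
$$a^i_n(x;c)=\bar a^i(x;c)+\sum_lM^{il}(x;c)\,z^l_n(c)+\frac1{\ell_n}\sum_l\pi^l_n\,\psi^{il}(x;c).\tag{3.5}$$

- *Payments.* The account of player $k$ is kept using the center of player $k+1$. In episode $m$, put $\check\alpha^j_s=a^j_m(X_s;c^{k+1}_m)$ and, for $\vartheta\in\Theta'$,
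$$\check u^j_s(\vartheta)=\check\alpha^j_s-\bar a^j(X_s;\vartheta),\qquad \chi^l_m(\vartheta)=\big(t_m\mathcal I^l(\vartheta)\big)^{-1}S^l_{t_m}(\vartheta).$$
With all functions of the parameter evaluated at $\vartheta$, the account is
$$\begin{aligned}\Gamma^k_t(\vartheta)={}&\int_0^t\Big[\tfrac12|\check u^k_s|^2_{R^k}-\sum_jg^{kj}(X_s)\cdot\check u^j_s+\sum_{l\ne k}\gamma^{kl}\cdot\chi^l_{n(s)}\Big]ds\\&-\int_0^tR^k\check u^k_s\cdot\big(dX^k_s+\check\alpha^k_s\,ds-\Phi(X^k_s)\vartheta\,ds\big).\end{aligned}\tag{3.6}$$
The payment $\pi^k_n$ is the projection onto $[-r\sqrt n,r\sqrt n]$ of
$$\Gamma^k_{t_n}(c^{k+1}_n)-D^k_n,\qquad D^k_n=\sum_{m<n}(m/n)^2\,\ell_m\,|z^k_m(c^{k+1}_m)|^2 .\tag{3.7}$$

The account is a finite combination of observable integrals with coefficients smooth in $\vartheta$, so it can be evaluated at the random point in (3.7). Payments use only earlier episodes, so the definition is recursive.

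### 3.2. Main results

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, let $\alpha$ be a stable profile, and put*
$$L=\liminf_{T\to\infty}\frac1{\log T}\sum_jw_j\int\mathcal R^j_T\,d\nu .$$

1. *We always have $L\ge\int\kappa_{\rm pool}\,d\nu$.*
2. *If $\mathcal E^k_T=o(\sqrt T)$ for every $k$, then $L\ge\int\kappa_{\rm eq}\,d\nu$.*

The scale $\sqrt T$ arises as follows. A player can shift her apparent drift by order $T^{-1/2}$ at small cost, and no test detects this reliably. Unless the others' response is neutral, the shift earns her order $\sqrt T$.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $M$ be smooth, unbiased and neutral. There is $r_0>0$, depending on the game, $\theta_0$, $w$ and $M$, such that for $r\le r_0$ the profile $\hat\alpha$ is stable. Moreover, there is a constant $C_r$ such that for all $T\ge1$, $\theta\in\Theta$ and $k$:*

1. $|\mathcal R^k_T(\theta)-\kappa^k(M)\log T|\le C_r$;
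2. $|J^k_T(\hat\alpha;\theta)-T\lambda^k|\le C_r$;
3. *$J^k_T([\hat\alpha^{-k};\tilde\alpha];\theta)\ge T\lambda^k-C_r$ for every deviation admissible at $\theta$.*

*In particular, $\hat\alpha$ has bounded ex post exploitability and is a Nash equilibrium for the ergodic cost. With the weights (3.4), it attains the bound of Theorem 3.1(2).*

Parts 1 and 2 are compatible because the opponents reimburse each player's regret. A small change of control is worth a first-order amount to its recipient and costs its provider a second-order amount.

The proof rests on the next proposition. In expectation, the account records every effect of a deviation except its quadratic cost, and the payments keep the account from falling far below zero.

**Proposition 3.2.** *In the setting of Theorem 3.2, let player $k$ use any strategy $\alpha^k$ admissible at $\theta$ while the others follow the algorithm. Put $\beta=\alpha^k-\check\alpha^k$ and $B=\int_0^T|\beta_t|^2dt$. Then, for all $T>0$,*
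$$\mathcal G^k_T=\mathbb E_\theta\Gamma^k_T(\theta)+\tfrac12\mathbb E_\theta\int_0^T|\beta_t|^2_{R^k}dt,\qquad \mathbb E_\theta\Gamma^k_T(\theta)\ge-C_r-Cr\,\mathbb E_\theta B,$$
*where $C$ does not depend on $r$. If $\alpha^k=\hat\alpha^k$, then $\mathbb E_\theta\Gamma^k_T(\theta)\le C_r$ and $\mathbb E_\theta B\le C_r$.*

Our last result shows that the threshold in Theorem 3.1 is sharp.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold with $r$ sufficiently small, and let $\varphi\ge1$ be nondecreasing with $\varphi(T)\to\infty$. There is a stable profile with ex post exploitability $O(\varphi(T)\sqrt T)$ such that $\sum_jw_j\mathcal R^j_T(\theta)=(\kappa_{\rm pool}+o(1))\log T$ uniformly on $\Theta$.*

## 4. Examples

### 4.1. A common state cost

Take $\mathcal Q^i=I_{Nd}$, $R^i=\sigma^i=I_d$, $\bar x_i=0$ and $w_i=1$. Let $P$ be the stabilizing solution of $A^\top P+PA-P^2+2I=0$, and let $\tilde P\succ0$ solve $(A-P)^\top\tilde P+\tilde P(A-P)+2I=0$. Then
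$$v^k(x)=\tfrac12|x^k|_P^2+\tfrac12\sum_{j\ne k}|x^j|^2_{\tilde P},\qquad \bar a^j=Px^j,\qquad g^{kj}=\tilde Px^j\quad(j\ne k).$$
Condition (A3) holds because $\sum_{k\ne j}c_k=0$ for all $j$ forces $c=0$. So Assumption 2.1 holds with $\mathcal O=\mathbb R^p$.

Write $g=\tilde Px^1$ and $f=\langle(G^1)^\top g\rangle$. Then $K_{kl}=(N-2+\delta_{kl})\langle|g|^2\rangle$ and $\eta^k=\frac{N-1}Nf$. Each block row of $\mathcal H$ sums to $\frac{N-1}N\langle|g|^2\rangle\mathcal I^1$. Hence
$$\kappa_{\rm solo}=N\kappa_1,\qquad\kappa_{\rm pool}=\kappa_1,\qquad\kappa_{\rm eq}=\kappa_1+(N-1)\kappa_0,$$
where
$$\kappa_1=\tfrac12\big\langle\operatorname{tr}\big(G^1(\mathcal I^1)^{-1}(G^1)^\top\big)\big\rangle,\qquad \kappa_0=\frac{f^\top(\mathcal I^1)^{-1}f}{2\langle|g|^2\rangle}$$
do not depend on $N$.

At $A=aI_d$, put $b=\sqrt{a^2+2}$. Then $P=(a+b)I$, $\tilde P=I/b$ and $\mathcal I^1=I_p/(2b)$. The derivative of $P$ in a direction $\dot A$ is $\frac12(1+a/b)(\dot A+\dot A^\top)$. It follows that
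$$\kappa_0=\tfrac12(1+a/b)^2,\qquad \kappa_1=\tfrac{d(d+1)}2\,\kappa_0 .$$
Cooperation improves the solo constant by the factor $N$. At these matrices, equilibrium improves it by a factor of at most $d(d+1)/2$, for every $N$. For $N=10$ and $d=2$ the factor is $2.5$. For $d=1$ we have $\kappa_{\rm eq}=\kappa_{\rm solo}=N\kappa_{\rm pool}$ at every drift.

### 4.2. Coupled heterogeneous players

Write $v^i=\frac12x^\top P^ix+q^i\cdot x$. Let $E^j$ be the block diagonal matrix with $(R^j)^{-1}$ in position $j$ and zeros elsewhere. Apart from a formula for $\lambda^i$, (2.2) reads
$$\mathcal A^\top P^i+P^i\mathcal A+P^iE^iP^i+2\mathcal Q^i=0,\qquad \mathcal A^\top q^i-P^i\sum_{j\ne i}E^jq^j=2\mathcal Q^i\bar x_i,$$
with $\mathcal A=I_N\otimes A-\sum_jE^jP^j$. Consider the solution of Section 4.1 at $A=aI_d$. The derivative of the first system in $(P^i)_i$, and the left side of the second system, have the blocks
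$$-2b\dot P^i_{kl}-b^{-1}\big(\mathbf 1_{k\ne i}\dot P^k_{kl}+\mathbf 1_{l\ne i}\dot P^l_{kl}\big)\qquad\text{and}\qquad-bq^i_l-b^{-1}\mathbf 1_{l\ne i}q^l_l .$$
Since $b>1$, both maps are strictly diagonally dominant. The implicit function theorem gives (A2), and (A3) persists because it already holds for the linear parts of the $g^{kj}$.

Thus Assumption 2.1 holds near $aI_d$ whenever all $\mathcal Q^i$ and $R^i$ are sufficiently close to the identity, for arbitrary $\bar x_i$ and invertible $\sigma^i$. Perturbations of the identity are also the form of the costs in the experiments of Cohen, He and Wang [2026].

## 5. Conclusion and future outlook

Near a regular feedback equilibrium, the optimal regret constant is the same for every incentive tolerance between a large constant and $o(\sqrt T)$. It drops to the cooperative value just above $\sqrt T$, and the difference is the quadratic form in (3.3).

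Three questions remain. Our constructions need a small parameter set, which plays the role of the mutual stability condition of Cohen, He and Wang [2026]; Theorem 3.1 does not. The lower bound uses incentives at all large horizons, and we make no claim for one announced horizon, where debts could be settled at the end. Finally, we do not address exact finite-horizon equilibria or sequential rationality after a deviation.

## A. Appendix

We write $\|\cdot\|_q$ for the $L^q$ norm and BDG for the Burkholder–Davis–Gundy inequality. Functions of the parameter are evaluated at the true $\theta$ unless stated otherwise.

### A.1. Proof of Proposition 2.1

Itô's formula, (2.2) and $R^k\bar a^k=\nabla_kv^k$ give
$$F^k(X_t,\alpha^k_t)\,dt+dv^k(X_t)=\big(\lambda^k+\tfrac12|u^k_t|^2_{R^k}-e^k_t\big)dt+\sum_j\nabla_jv^k\cdot\sigma^jdW^j_t .$$
The last term is a martingale by admissibility, which proves (2.3).

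Put $y(s)=J^k_s-s\lambda^k$. Since $\mathcal Q^k\succ0$, we have $v^k\le C_0(1+F^k)$, so $\mathbb E v^k(X_s)\le C_0y'(s)+C$ for almost every $s$. By (2.3), $y+C_0y'\ge\inf_{s\le T}\mathcal G^k_s-C$ on $[0,T]$. Integrating from $y(0)=0$ gives the second claim. ∎

### A.2. Proof of Proposition 3.1

For any $\mu$, let $Z^{kj}=g^{kj}(\mu^k)^\top$ and $\bar Z^j=\sum_kZ^{kj}\mathcal I^k\mathcal I^{-1}$. Expanding,
$$\mu^\top\mathcal H\mu=\sum_{j,k}\big\langle\operatorname{tr}\big[(w_jR^j)^{-1}(Z^{kj}-\bar Z^j)\,\mathcal I^k\,(Z^{kj}-\bar Z^j)^\top\big]\big\rangle .$$
If this vanishes, then $Z^{kj}=Z^{jj}=0$ for all $k,j$, and $\mu=0$ by (A3). So $\mathcal H\succ0$.

For any $\mu$, the weights (3.4) are unbiased and satisfy $\gamma^{kk}=\eta^k-(\mathcal H\mu)^k$. They are therefore neutral when $\mu=\mathcal H^{-1}\eta$. For this choice and any unbiased neutral $\tilde M$,
$$\sum_{j,k}w_j\big\langle\operatorname{tr}\big[(\tilde M^{jk})^\top R^jM^{jk}(\mathcal I^k)^{-1}\big]\big\rangle=\sum_j\big\langle\operatorname{tr}\big[(G^j)^\top\Lambda^j\big]\big\rangle=2\kappa_{\rm pool}+\mu\cdot\eta.\tag{A.1}$$
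Thus $M$ is orthogonal to $\tilde M-M$ in the inner product that defines the objective, so $M$ is the minimizer. Taking $\tilde M=M$ gives (3.3). The solo weights are unbiased and neutral, so $\kappa_{\rm eq}\le\kappa_{\rm solo}$. ∎

### A.3. Auxiliary results

Let $\bar X$ solve (2.1) under the feedback $\bar a(\cdot;\theta)$, with the same $W$, and put $\Delta=X-\bar X$. Define the scores
$$S^k_t=\int_0^t\Phi(X^k_s)^\top\Sigma_k^{-1}\sigma^k\,dW^k_s ,$$
and define $\bar S^k_t$ in the same way from $\bar X$. If player $k$ follows the algorithm, then $S^k_t=S^k_t(\theta)$. Given weights $M$, put
$$\bar U^j_t=\frac1t\sum_kM^{jk}(\bar X_t)(\mathcal I^k)^{-1}\bar S^k_t .$$

**Lemma A.1.** *The following hold uniformly on $\Theta$.*

*(a) For each polynomial $f$, $\big\|\int_s^t(f(\bar X_v)-\langle f\rangle)dv\big\|_q\le C_q\sqrt{t-s}$.*

*(b) For $t\ge1$, $\frac12\mathbb E|\bar U^j_t|^2_{R^j}=\kappa^j(M)/t+O(t^{-5/4})$.*

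*(c) We have $|\Delta_t|\le C\int_0^te^{-c(t-s)}|u_s|ds$. For $a\in\{0,\frac12\}$, $\int_0^t(1+s)^a|\Delta_s|^2ds\le C\int_0^t(1+s)^a|u_s|^2ds$.*

*Proof.* The process $\bar X$ is a stable Ornstein–Uhlenbeck process with bounded moments. Its generator maps the polynomials of degree at most $m$ onto those of mean zero. Itô's formula and BDG then give (a).

For (b), replace $\bar S_t$ by $\bar S_s$ with $s=t-\sqrt t$. This changes the expectation by $O(t^{-5/4})$. Conditioning at time $s$ replaces polynomials of $\bar X_t$ by their stationary means, with error $O(e^{-c\sqrt t})$. Finally $\mathbb E[\bar S^k_s(\bar S^l_s)^\top]=\delta_{kl}s\mathcal I^k+O(\sqrt s)$.

Part (c) follows from $\dot\Delta=\mathcal A\Delta-u$, Cauchy–Schwarz and Fubini's theorem. ∎

**Conventions for the algorithm.** In the rest of this section and in Sections A.5–A.7, $C$ does not depend on $r$, while $C_r$ may. We call nonnegative random variables *tame* if each of their moments is bounded uniformly in the episode, the horizon, $\theta\in\Theta$ and the deviation. These bounds may depend on $r$. The symbols $\Xi$ and $\Xi_n$ denote tame variables that may change from line to line.

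Products and deterministic averages of tame variables are tame. By Markov's inequality, so are $\sup_n\Xi_n/n$ and, for $\varepsilon>0$, the last $n$ with $\Xi_n>n^\varepsilon$. For a continuous local martingale $\mathcal M$ starting at $0$ and a deterministic $a>0$, the exponential supermartingale gives
$$|\mathcal M_t|\le a[\mathcal M]_t+\Xi/a\quad\text{for all }t,\qquad \mathbb P(\Xi>x)\le2e^{-2x}.\tag{A.2}$$

Put $\xi^l_n=\hat\theta^l_n-\theta$. For $c\in\Theta'$ let
$$\omega_n(c)=|c-\theta|+\sum_l|z^l_n(c)|+r\sqrt n/\ell_n\le Cr .$$
Taylor's formula and unbiasedness give the following identity of affine maps:
$$a^j_n(\cdot;c)-\bar a^j=\sum_lM^{jl}\,\big(c-\theta+z^l_n(c)\big)+\frac1{\ell_n}\sum_l\pi^l_n\psi^{jl}+O(\omega_n(c)^2)=O(\omega_n(c)).\tag{A.3}$$
When $\hat\theta^l_n$ is not censored, $c-\theta+z^l_n(c)=\xi^l_n$.

Suppose that $|u_s|\le C\omega_{n(s)}(1+|X_s|)+|\beta_s|$ for some process $\beta$ and some $\omega_n\le Cr$. For small $r$, Lemma A.1(c) and absorption of the term in $\Delta$ give, for $a\in\{0,\frac12\}$,
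$$\int_0^t(1+s)^a|\Delta_s|^2ds\le C\int_0^t(1+s)^a\big[\omega_{n(s)}^2(1+|\bar X_s|^2)+|\beta_s|^2\big]ds.\tag{A.4}$$

The next two lemmas hold for any radii $\rho_n$ and any payments with $|\pi^l_n|\le r\sqrt n$. The first shows that a deviation of energy $B$ can disturb the honest estimates only for a time of order $B$.

**Lemma A.2.** *There is $C_1\ge1$ such that the following holds for small $r$. Suppose $|u_t|\le Cr(1+|X_t|)+|\beta_t|$ on $[0,T]$, and put $B=\int_0^T|\beta_t|^2dt$. There is a tame $\Xi_*$ such that $n_*=\lceil\max\{\Xi_*,(C_1B)^{1/4}\}\rceil$ satisfies $t_{n_*}\le\Xi+CB$ and, for $n\ge n_*$:*

*(a) $\int_0^{t_{n+1}\wedge T}(1+|X_s|^2+|\bar X_s|^2)ds\le Ct_n$ and $\int_{t_n}^{t_{n+1}}(1+|\bar X_s|^2)ds\le C\ell_n$.*

*(b) If $t_n\le T$ and player $l$ follows the algorithm, then $\xi^l_n=(V^l_{t_n})^{-1}S^l_{t_n}$, $|S^l_{t_n}|\le n^2\Xi_n$, and $|\xi^l_n|\le n^{-2}\min\{\Xi_n,n^{1/16}\}$.*

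*Proof.* By Lemma A.1(a), the bounds on $\bar X$ hold from a tame index on. For $n\ge n_*$, (A.4) then gives $\int_0^{t_{n+1}\wedge T}|\Delta|^2\le C(r^2+C_1^{-1})t_n$. This proves (a), and also
$$|V^l_{t_n}/t_n-\mathcal I^l|\le\Xi_nn^{-2}+C(r+C_1^{-1/2}).$$
Choose $C_1$ large, $r$ small and $\Xi_*$ large, so that $V^l_{t_n}\succeq\frac12t_n\mathcal I^l$. Inequality (A.2) with $a=n^{-2}$ gives $|S^l_{t_n}|\le n^2\Xi_n$. The error of the unprojected estimate is therefore at most $\Xi_nn^{-2}$. Enlarge $\Xi_*$ so that this $\Xi_n$ is at most $n^{1/16}$ and the error is at most $r$. The projection is then inactive. ∎

We always take $\Xi_*$ larger than a large constant depending on $r$; in particular $n_*\ge r^{-2}$.

**Lemma A.3.** *If $r$ is small and all players follow the algorithm, the profile is stable and $|\xi^l_n|\le\Xi_nn^{-2}$ for all $n\ge1$. For $t\ge1$ and $n=n(t)$,*
$$\|u_t\|_q\le C_{r,q}\,t^{-1/2},\qquad \|u^j_t-\bar U^j_t\|_2\le C_r\big(t^{-5/8}+t^{-1/2}(n^2\rho_n)^{-4}\big).$$

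*Proof.* In each episode the controls are affine with bounded coefficients, so the solution exists and has locally bounded moments. By (A.3), $|u_t|\le Cr(1+|X_t|)$. Taking $L^q$ norms in the first bound of Lemma A.1(c) and absorbing proves stability, with a condition on $r$ that does not depend on $q$.

Apply Lemma A.2 with $\beta=0$. Then $n_*$ is tame, so the bound on $\xi^l_n$ extends to all $n\ge1$. Hence $\omega_n(c^j_n)\le\Xi_nn^{-2}$, and $u_t$, $\Delta_t$ and $V^l_t/t-\mathcal I^l$ are $O(t^{-1/2})$ in every $L^q$. Since $t-t_n\le Ct^{3/4}$, BDG gives $\|S^l_{t_n}-\bar S^l_t\|_q=O(t^{3/8})$. The probability of $\{n<n_*\}$ decays faster than any power of $n$, so
$$\|\xi^l_n-(t\mathcal I^l)^{-1}\bar S^l_t\|_4=O(t^{-5/8}).$$
Censoring in episode $n$ has probability $O((n^2\rho_n)^{-16})$, and $|\pi^l_n|/\ell_n=O(t^{-5/8})$. The last claim now follows from (A.3). ∎

### A.4. Proof of Theorem 3.1

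In this proof, expectations and norms include the average over $\nu$, and constants may depend on the profile. Use the weights (3.4), with $\mu=0$ for part 1 and $\mu=\mathcal H^{-1}\eta$ for part 2. Write $\kappa$ for $\kappa_{\rm pool}$ or $\kappa_{\rm eq}$ accordingly. Fix a smooth $\zeta:\Theta\to[0,1]$ that vanishes near the boundary.

We may assume $L<\infty$, and we let $T\to\infty$ along a sequence attaining $L$. Then $\int_0^T\|u_t\|_2^2dt\le C\log T$. Put $T_0=(\log T)^{10}$. Lemma A.1(c) and Cauchy–Schwarz give
$$\int_{T_0}^T\Big(\|u_t\|_2+\|\Delta_t\|_2+t^{-1/2}\sum_k\|S^k_t-\bar S^k_t\|_2\Big)\frac{dt}t\le C\sqrt{\frac{\log T}{T_0}}\to0.\tag{A.5}$$

**Step 1: A test inequality.** Define $U^j_t$ like $\bar U^j_t$, using $X$ and $S$. Put
$$f_t=\zeta\sum_j\Lambda^j(X_t)^\top u^j_t,\qquad \phi_k(t)=\mathbb E\big[\zeta\,e^k_t\;\mu^k\cdot S^k_t\big].$$
Expanding $|u^j_t-\zeta U^j_t|^2_{R^j}\ge0$ and using (3.4),
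$$\frac12\sum_jw_j\mathbb E|u^j_t|^2_{R^j}\ge\frac1t\mathbb E\Big[f_t\cdot\sum_kS^k_t\Big]-\frac1t\sum_k\phi_k(t)-\frac12\sum_jw_j\mathbb E\big[\zeta^2|U^j_t|^2_{R^j}\big].\tag{A.6}$$
The variable $t|U^j_t|^2_{R^j}$ is a polynomial in $X_t$ and the $S^k_t/\sqrt t$, which have bounded moments. By (A.5) and Lemma A.1(b), the last term of (A.6) integrates over $[T_0,T]$ to $-(\mathbb E[\zeta^2\kappa]+o(1))\log T$.

**Step 2: The statistical constraint.** The laws of the path and the randomization devices under different $\theta$ are locally equivalent. The gradient of their log-likelihood is $\sum_kS^k_t$. For a fixed path and fixed devices, $\alpha_t$ does not depend on $\theta$, so $\partial_\theta u^j_t=-G^j(X_t)$. Integration by parts in $\theta$, justified by stability, gives
$$\mathbb E\Big[f_t\cdot\sum_kS^k_t\Big]=-\mathbb E\big[\operatorname{div}_\theta f_t+f_t\cdot\nabla\log\nu\big]=\mathbb E\Big[\zeta\sum_j\operatorname{tr}\big((G^j)^\top\Lambda^j\big)(X_t)\Big]+O(\|u_t\|_2).$$
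By (A.5) and the second equality in (A.1), which holds for every $\mu$, the first term on the right of (A.6) integrates to $(2\mathbb E[\zeta\kappa]+o(1))\log T$.

It remains to prove that, for each $k$,
$$\limsup\frac1{\log T}\int_{T_0}^T\phi_k(t)\frac{dt}t\le0.\tag{A.7}$$
Indeed, (A.6) then gives $L\ge\mathbb E[(2\zeta-\zeta^2)\kappa]$, and we let $\zeta\uparrow1$. In part 1 we have $\phi_k=0$. We turn to part 2.

**Step 3: A deviation.** Put $b=\zeta\mu^k$, a bounded function of $\theta$. Let $\hat b_s$ be its conditional expectation given the information of player $k$ at time $\lfloor s\rfloor$. Along our sequence, $V^k_T/T\to\mathcal I^k$ and $S^k_T/T\to0$ in probability. So the least-squares estimate of player $k$, computed from her actual control, is consistent along that sequence. By martingale convergence, $\hat b_s\to b$ in every $L^q$.

Fix $h\in(0,1)$ and a horizon $H\in[T_0,T]$, and put $\delta=h/\sqrt H$. Let $\upsilon_s=(\sigma^k)^{-1}\Phi(X^k_s)\hat b_s$, and let $\tau$ be the smaller of $H$ and the first time at which $\delta^2\int_0^t|\upsilon_s|^2ds=1$. Player $k$ deviates to
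$$\tilde\alpha_s=\alpha^k_s-\delta\,\Phi(X^k_s)\hat b_s\mathbf 1_{s\le\tau}.$$
This strategy does not use $\theta$. The new law has density process
$$Z_t=\exp\Big(\delta\int_0^{t\wedge\tau}\upsilon_s\cdot dW^k_s-\frac{\delta^2}2\int_0^{t\wedge\tau}|\upsilon_s|^2ds\Big).$$
Its moments are bounded uniformly in $h,H,\theta$, so the deviation is admissible.

By BDG and Markov's inequality, $\|Z_s-1\|_8\le Ch$ and $\mathbb P(\tau<H)\le Ch^8$. The process $Z-1-\delta\,b\cdot S^k$ equals $\delta\int(Z_s\mathbf 1_{s\le\tau}\hat b_s-b)\cdot dS^k_s$. Hence
$$\sup_{s\le H}\|Z_s-1-\delta\,b\cdot S^k_s\|_4\le Ch(h+\varepsilon_H),\qquad \varepsilon_H^2:=\frac1H\int_0^H\|\hat b_s-b\|_8^2ds\to0 .$$

Apply (2.3) to both profiles. The boundary terms are bounded. Splitting at $Z_s=H^{1/10}$ gives $\mathbb E[Z_s|u_s|^2]\le H^{1/10}\|u_s\|_2^2+C/H$. Since $\log T\le H^{1/10}$, the deviator's own regret is at most $CH^{1/5}$. The externality $e^k$ is the same functional under both profiles. Therefore
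$$\mathcal E^k_H\ge\mathbb E\int_0^H(Z_s-1)e^k_s\,ds-CH^{1/5}\ge\delta\int_0^H\phi_k(s)\,ds-Ch(h+\varepsilon_H)\int_0^H\|u_s\|_2\,ds-CH^{1/5}.$$

**Step 4: Averaging over horizons.** Put $\bar\phi(H)=H^{-1}\int_0^H\phi_k$ and $a(H)=H^{-1/2}\int_0^H\|u_s\|_2ds$. Step 3 reads
$$\bar\phi(H)\le\frac{\mathcal E^k_H+CH^{1/5}}{h\sqrt H}+C(h+\varepsilon_H)\,a(H).$$
The first term tends to zero by hypothesis. Hardy's inequality gives $\int_0^Ta(H)^2\,dH/H\le4\int_0^T\|u_s\|_2^2ds$, and so $\int_{T_0}^Ta(H)\,dH/H\le C\log T$. Next,
$$\int_{T_0}^T\phi_k(t)\frac{dt}t=\bar\phi(T)-\bar\phi(T_0)+\int_{T_0}^T\bar\phi(H)\frac{dH}H .$$
The boundary terms are $O(\sqrt{\log T})$, because $|\phi_k(s)|\le C\sqrt s\,\|u_s\|_2$. The left side of (A.7) is thus at most $Ch$, with $C$ independent of $h$. Let $h\downarrow0$. ∎

### A.5. Proof of Proposition 3.2

Write $c_n=c^{k+1}_n$, $z^l_n=z^l_n(c_n)$, $\omega_n=\omega_n(c_n)$ and $\check u=\check u(\theta)$. We drop the index $k$ from $\Gamma$, $D$ and $\pi$. Every player $j\ne k$ uses the center $c_n$, so $u^j=\check u^j$, while $u^k=\check u^k+\beta$.

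At $\vartheta=\theta$, the integrator in the second line of (3.6) is $\sigma^kdW^k-\beta\,ds$. Also $\mathbb E\chi^l_m(\theta)=0$ for $l\ne k$. This proves the identity for $\mathcal G^k_T$.

We now prove the pathwise bound $\Gamma_T(\theta)\ge-\Xi-CrB$. By (A.3), Lemma A.2 applies. Unless stated otherwise, $n\ge n_*$ and $t_n\le T$.

**Step 1: The size of the perturbation.** Each coordinate of $c_n$ lies between the extreme coordinates of the honest estimates. By Lemma A.2(b), no honest estimate is censored, and
$$|c_n-\theta|\le\Xi_nn^{-2},\qquad\omega_n\le\min\{C\rho_n,\ \Xi_nn^{-2}+|z^k_n|\}.\tag{A.8}$$
Since $\sum_{1\le m\le n}\ell_m\rho_m^2\le Cn^{1/4}$, we also have $D_n\le Cn^{1/4}$.

Put $y_s=|\Delta_s|+|\check u_s|+|\beta_s|$. Inequality (A.4) holds with $y$ in place of $|\Delta|$. The episodes before $n_*$ contribute at most $Ct_{n_*}\le\Xi+CB$ to its unweighted right side. For later episodes we use (A.8) and Lemma A.2(a). This gives
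$$Y_n:=\int_0^{t_{n+1}\wedge T}y_s^2\,ds\le\Xi+CB+Cn^{1/4},\qquad\int_0^{t_n}\sqrt{\frac{1+s}{t_n}}\,y_s^2\,ds\le\Xi_n+C(B+D_n).\tag{A.9}$$

Let $\Omega_n$ denote any quantity of the form $\Xi_n(1+\sqrt{D_n}+\sqrt B)$. We have $\int_0^{t_n}\sqrt{t_n/(1+s)}\,(1+|\bar X_s|)^2ds\le\Xi_nt_n$ and $B\le n^2\sqrt B$. So Cauchy–Schwarz, (A.9) and Lemma A.1(a) yield
$$\int_0^{t_n}(1+|\bar X_s|+y_s)y_s\,ds\le n^2\Omega_n,\qquad\Big|\int_0^{t_n}\big(f(X_s)-\langle f\rangle\big)ds\Big|\le n^2\Omega_n\tag{A.10}$$
for polynomials $f$ of degree at most two with bounded coefficients.

**Step 2: The early episodes.** We claim that $|\Gamma_{t_{n_*}\wedge T}(\theta)|\le\Xi+CrB$. Use $|\check u|\le Cr(1+|X|)$, Lemma A.2(a), and (A.2) with $a=1$. They bound all terms of (3.6), except those containing $\chi$, by $\Xi+Cr(t_{n_*}+B)$.

For $1\le m<n_*$ with $t_m\le T$ and $l\ne k$, (A.2) with $a=rm^{-2}$ gives
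$$|S^l_{t_m}|\le Crm^{-2}t_{n_*}+m^2\Xi_m.\tag{A.11}$$
As $\ell_m/t_m\le C/m$, the terms containing $\chi$ total at most $Crt_{n_*}+\Xi n_*^3$. Young's inequality and $t_{n_*}\le\Xi+CB$ prove the claim.

**Step 3: One episode.** Let $E_n=[t_n,t_{n+1}\wedge T)$. We claim that
$$\Big|\Gamma_{t_{n+1}\wedge T}(\theta)-\Gamma_{t_n}(\theta)+\frac{|E_n|}{\ell_n}\pi_n\Big|\le s_n:=\Xi_n\big(1+n^{-3/8}\sqrt B\big)+Cn^{-15/8}B.\tag{A.12}$$
The quadratic polynomial $f_n=\sum_jg^{kj}\cdot(a^j_n(\cdot;c_n)-\bar a^j)$ has coefficients $O(\rho_n)$. By (A.3) and the defining property of $\psi$,
$$\langle f_n\rangle=\sum_{l\ne k}\gamma^{kl}\cdot\xi^l_n+\frac{\pi_n}{\ell_n}+O(\rho_n^2).$$
The estimate controlled by the deviator is absent from the main terms because $\gamma^{kk}=0$. By Lemmas A.1(a) and A.2(a),
$$\Big|\int_{E_n}\big(f_n(X_s)-\langle f_n\rangle\big)ds\Big|+\int_{E_n}|\check u_s|\,y_s\,ds\le C\rho_n\big(\Xi_n\sqrt{\ell_n}+\sqrt{\ell_nY_n}+Y_n\big).$$
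The right side is bounded by a quantity of the form $s_n$, by (A.9) and $\rho_n\sqrt{\ell_n}\le Cn^{-3/8}$. By (A.2), the martingale increment of $\Gamma$ is at most $\Xi_n+C\int_{E_n}|\check u|^2$. Finally,
$$\chi^l_n-\xi^l_n=(t_n\mathcal I^l)^{-1}(V^l_{t_n}-t_n\mathcal I^l)\,\xi^l_n ,$$
so (A.10) gives $\ell_n|\chi^l_n-\xi^l_n|\le\Omega_n/n$. Together with $D_n\le Cn^{1/4}$, these bounds prove (A.12).

**Step 4: Estimating the account.** Let $\Omega'_n$ denote any quantity of the form $\Xi_n(1+\sqrt{D_n}+B^{3/4})$. We claim that
$$|\Gamma_{t_n}(c_n)-\Gamma_{t_n}(\theta)|\le\Omega'_n.\tag{A.13}$$
We first show that
$$Q_n:=\sum_{l\ne k}\ \sum_{1\le m<n}\frac1m\big(|S^l_{t_m}|+|V^l_{t_m}-t_m\mathcal I^l|\big)\le n^2\Omega'_n .$$
A term with $m\ge n_*$ is at most $m\Omega_m$, and $D_m\le(n/m)^2D_n$. These terms therefore total at most $n^2\Omega_n$. By (A.11) and Lemma A.2(a), a term with $m<n_*$ is at most $Ct_{n_*}+m\Xi_m$. These terms total at most $Cn_*^5+n^2\Xi_n\le n^2(\Xi_n+CB^{3/4})$.

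Now differentiate (3.6) at $\vartheta=\theta$, using $S^l_t(\vartheta)=S^l_t-V^l_t(\vartheta-\theta)$ for $l\ne k$. The gradient of $\Gamma_{t_n}$ consists of:

- terms bounded by $C\int_0^{t_n}(1+|X_s|)y_s\,ds\le n^2\Omega_n$;
- the martingale $\int_0^{t_n}(G^k)^\top R^k\sigma^kdW^k$, which is at most $n^2\Xi_n$ by (A.2);
- the integral $\int_0^{t_n}\sum_j\big((G^j)^\top g^{kj}\big)(X_s)\,ds=t_n\gamma^k+O(n^2\Omega_n)$;
- the derivative of the terms containing $\chi$, which is $-(t_n-1)\sum_{l\ne k}\gamma^{kl}+O(Q_n)$.

Unbiasedness and neutrality give $\sum_{l\ne k}\gamma^{kl}=\gamma^k$. The two terms of order $t_n$ cancel, and $|\nabla\Gamma_{t_n}(\theta)|\le n^2\Omega'_n$.

The Hessian of $\Gamma_{t_n}$ is bounded on $\Theta'$ by $C(t_n+Q_n)+n^2\Xi_n$. This follows from Lemma A.2(a), $B\le t_n$, and (A.2) applied to the integrals of $1$ and $X$ against $W^k$. Taylor's formula and $|c_n-\theta|\le\Xi_nn^{-2}$ now prove (A.13).

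**Step 5: The payments control the account.** Put $x_n=\Gamma_{t_n}(\theta)$ and $\tau_n=D_n-\Gamma_{t_n}(c_n)+\Gamma_{t_n}(\theta)$. By (A.13) and Young's inequality,
$$-\Xi_n-rB\le\tau_n\le2D_n+\Xi_n+rB.\tag{A.14}$$
The term $D_n$ in (3.7) serves to absorb $\Xi_n\sqrt{D_n}$ in this lower bound. By (3.7), $x_n-\pi_n$ is obtained by moving $x_n$ towards $\tau_n$ by at most $r\sqrt n$. Hence $x_n-\pi_n\ge\min\{\tau_n,\,x_n+r\sqrt n\}$.

Let $b_n=(-x_n-rB)^+$ and $h_n=(b_n-r\sqrt n)^+$. After enlarging the tame factor in $s_n$, (A.12) and (A.14) give, for complete episodes,
$$b_{n+1}\le h_n+s_n,\qquad h_{n+1}\le h_n+(s_n-r\sqrt n)^+ .$$
By Young's inequality, $s_n\le\Xi_nn^{3/8}+(rn^{-9/8}+Cn^{-15/8})B$. The sum $\sum_n(\Xi_nn^{3/8}-r\sqrt n)^+$ is tame. Since $n_*\ge r^{-2}$, the coefficients of $B$ sum over $n\ge n_*$ to at most $Cr$. With Step 2, we obtain $h_n\le\Xi+CrB$ for all $n$ under consideration.

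The index $\bar n=n(T)$ is deterministic. If $\bar n<n_*$, Step 2 bounds $\Gamma_T(\theta)$. Otherwise (A.12) gives $\Gamma_T(\theta)\ge\min\{x_{\bar n},\tau_{\bar n}\}-s_{\bar n}$. We bound $b_{\bar n}$ by Step 2 if $\bar n=n_*$, and by $h_{\bar n-1}+s_{\bar n-1}$ if $\bar n>n_*$. Since $s_n\le\Xi_n+CrB$, in all cases
$$\Gamma_T(\theta)\ge-\Xi-CrB .$$
Taking expectations proves the lower bound.

**Step 6: No deviation.** Suppose $\alpha^k=\hat\alpha^k$. By Lemma A.3, $|z^k_m|\le\Xi_mm^{-2}$, so $D_n$ is tame. Let $n_0$ be the tame index given by Lemma A.2 with zero perturbation. For $n\ge n_0$ nothing is censored from any center. Applying (A.3) at $c^k_n$ and at $c^{k+1}_n$ gives $|\beta_t|\le C\rho_n^2(1+|X_t|)$ in episode $n$. Hence
$$B\le Ct_{n_0}+C\sum_{n\ge1}\rho_n^4t_n$$
is tame. The upper bound in (A.14) is now tame as well. Step 5, applied to $-\Gamma$, gives $\Gamma_T(\theta)\le\Xi$. ∎

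### A.6. Proof of Theorem 3.2

Stability is part of Lemma A.3. Since $n^2\rho_n=n^{1/8}$, that lemma gives $\|u^k_t-\bar U^k_t\|_2=O(t^{-5/8})$. By Lemma A.1(b),
$$\tfrac12\mathbb E|u^k_t|^2_{R^k}=\kappa^k(M)/t+O(t^{-9/8}),$$
which proves part 1.

Choose $r_0$ so that the constant $C$ of Proposition 3.2 satisfies $Cr_0\le\frac12\min_k\lambda_{\min}(R^k)$. Then $\mathcal G^k_s\ge-C_r$ for every deviation and every $s$. Proposition 2.1 gives part 3, and with it the lower bound in part 2.

Without deviation, Proposition 3.2 gives $\mathcal G^k_T\le C_r$. The boundary terms in (2.3) are bounded by stability. This gives the upper bound in part 2. ∎

### A.7. Proof of Theorem 3.3

Run the algorithm with the pooled weights, with no payments, and with
$$\rho_n=n^{-2}\min\{\varphi(t_n),\,n^{1/8}\}.$$
Since $n^2\rho_n\to\infty$, Lemmas A.3 and A.1(b) give stability and the stated regret. The bound $\|u_t\|_2=O(t^{-1/2})$ and (2.3) give $J^k_T\le T\lambda^k+C_r\sqrt T$ for $T\ge1$.

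Let player $k$ deviate, and apply Lemma A.2 with $\beta=u^k$. In episode $n$ the other players satisfy $|u^j_t|\le C\omega_n(1+|X_t|)$, with $\omega_n\le Cr$. For $n_*\le n\le n(T)$ we also have
$$\omega_n\le C\min\big\{n^{-15/8},\ n^{-2}(\Xi_n+\varphi(T))\big\}.$$
As in (A.9), it follows that $\int_0^T|\Delta|^2\le\Xi+CB+CT^{1/16}$. Therefore
$$\begin{aligned}\int_0^T|e^k_t|\,dt&\le Crt_{n_*}+C\sum_{n=n_*}^{n(T)}\omega_n\ell_n+Cr\int_0^T|\Delta_t|^2dt\\&\le\Xi+CrB+CT^{1/16}+C\sum_{n\le n(T)}n\big(\Xi_n+\varphi(T)\big).\end{aligned}$$
For small $r$, the term $CrB$ is dominated by $\frac12\int_0^T|u^k_t|^2_{R^k}dt$. Applying this at every horizon $s\le T$ gives $\inf_{s\le T}\mathcal G^k_s\ge-C_r\varphi(T)\sqrt T$. By Proposition 2.1, every deviation costs at least $T\lambda^k-C_r\varphi(T)\sqrt T$. Together with the upper bound on $J^k_T$, this proves the theorem. ∎
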